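\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tesc}{t_{\mathrm{esc}}}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\Vup}{\overline{V}}

\begin{document}
\title{\LARGE Self-heating limits the power-law escape rate of the SGD diffusion}
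\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mori, Ziyin, Liu and Ueda modeled stochastic gradient descent (SGD) by a diffusion whose covariance is proportional to the loss times the Hessian.
They predicted an escape rate that is a power of $L^s/L^*$, the ratio of the losses at the saddle and at the minimum.
We show that the diffusion can escape much faster, by first exciting a sharp direction and thereby raising its own noise.
For separable valleys and weak noise, we find the optimal lower and upper bounds on the escape exponent in terms of the losses and Hessians at the critical points.
With one escape direction, of curvature $h_e$, the predicted exponent is correct for all such valleys if and only if $L^*/L^s+h_e/h_{\max}\geq1$.
We also treat a fixed learning rate below the mean-square stability threshold, for a loss that is the sum of an isotropic quadratic and a flat non-convex part.
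There we obtain the asymptotic escape rate with its constant.
It is polynomially, not exponentially, small in the flat curvature, and it does not depend on the barrier height.
For a regression model with Gaussian inputs, a polynomial law is proved for discrete-time SGD as well.
\end{abstract}

\section{Introduction}

Neural networks are trained by running stochastic gradient descent (SGD) on non-convex losses, and the minima reached in this way tend to be flat~\citep{Keskar2017}.
A common explanation is that mini-batch noise drives the parameters out of sharp minima much sooner than out of flat ones~\citep{Jastrzebski2017,Zhu2019,Xie2021}.
To make this quantitative, one needs to know which features of a minimum determine its lifetime.

For a particle in a heat bath, the lifetime is exponential in the barrier height divided by the temperature~\citep{Kramers1940}.
Mori, Ziyin, Liu and Ueda~\citep{Mori2022} observed that for the mean-square loss, the temperature of SGD is itself proportional to the loss.
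They concluded that the barrier should be measured on a logarithmic scale.
To leading order, their lifetime is $(L^s/L^*)^{B/(\eta h_e)}$.
Here $L^*$ and $L^s$ are the losses at the minimum and at the saddle, $B$ is the batch size, $\eta$ is the learning rate, and $h_e$ is the curvature of the minimum in the escape direction.
A barrier in a flat direction would then be almost impassable.

This paper determines the range of validity of that prediction.
A temperature that is proportional to the loss is shared by all directions.
A fluctuation along a sharp direction, which is comparatively likely, therefore increases the noise along the flat ones.
We call this effect \emph{self-heating}.
It occurs even if the loss is a sum of one-dimensional terms and the sharp direction is a parabola that leads to no saddle.

\textbf{Main contributions}:
The first three results concern the diffusion of Ref.~\citep{Mori2022}, and the last concerns SGD itself.
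\begin{itemize}
\item For separable valleys and weak noise, we prove a lower bound on the escape exponent, in which the log barrier is reduced by a binary relative entropy (Theorem~\ref{thm:range}).
This lower bound and the upper bound given by the log barrier are both optimal, even when all quantities in the formula of Ref.~\citep{Mori2022} are prescribed.
\item With one escape direction, the log-barrier exponent is correct for every separable valley exactly when $L^*/L^s+h_e/h_{\max}\geq1$ (Corollary~\ref{cor:criterion}).
Otherwise, no formula in these quantities gives the exponent.
\item Suppose that the loss is the sum of $k$ parabolas of curvature $h$ and a non-convex part that is scaled to zero, and fix $\eta<2B/(kh)$.
We compute the asymptotic escape rate, including the constant (Theorem~\ref{thm:width}).
It is a power of the valley width, and the barrier height does not appear.
\item In a regression model with Gaussian inputs, at a mean-square stable learning rate, online SGD crosses a barrier of fixed ratio $L^s/L^*$ in $\Theta(h_e^{-p})$ expected steps as $h_e\to0$.
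Here $p$ is the tail index of the sharp directions (Theorem~\ref{thm:sgd}).
\end{itemize}

\textbf{Related works}:
Self-heating needs noise that is both anisotropic and state dependent.
Escape under constant anisotropic noise is studied in Refs.~\citep{Zhu2019,Xie2021}, and Ibayashi and Imaizumi~\citep{Ibayashi2021} bound its quasi-potential on quadratic losses.
Under such noise, the coordinates of a separable valley are independent.
Wojtowytsch~\citep{Wojtowytsch2021} analyzes isotropic loss-proportional noise, for which the diffusion is reversible.
Meng et al.~\citep{Meng2020} derive an escape time that is polynomial in the barrier height from another state-dependent model.
Azizian et al.~\citep{Azizian2024,Azizian2025} express the transition times of SGD on general landscapes through least-action problems.
Theorem~\ref{thm:range} evaluates the extreme values of such a problem in closed form.
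That an optimal escape path can leave a symmetry axis when detailed balance fails was shown by Maier and Stein~\citep{Maier1993}.

Multiplicative noise is known to produce power-law tails~\citep{Kesten1973}.
This has been shown for SGD~\citep{Gurbuzbalaban2021,Hodgkinson2020} and, on quadratic losses, for the present diffusion~\citep{Jiao2024}, which is also called homogenized SGD~\citep{Paquette2022}.
Rhee, Ryu and Seo~\citep{Rhee2025} study the exit of a random affine recursion from a large ball.
Chen, Rhee and Zwart~\citep{Chen2020} show that large deviations of its partial sums come from a few large excursions.
Theorems~\ref{thm:width} and~\ref{thm:sgd} rest on the same excursion picture, but the variable that escapes is a different, slow coordinate in a non-convex potential.
Lifetimes governed by the width of a valley are known when heavy-tailed noise is put in as an assumption~\citep{Imkeller2006,Simsekli2019,Wang2023}.
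In Theorem~\ref{thm:width} the driving noise is Gaussian.

\section{Background}

\subsection{Setup}

A model $f(\theta,x)$ is fitted to labels $y$ with the loss $L(\theta)=\frac12\E[(f(\theta,x)-y)^2]$.
One step of SGD draws $B$ samples and applies the map
\begin{equation}
\theta\mapsto\theta-\epsilon\sum_{\mu=1}^B\left[f(\theta,x_\mu)-y_\mu\right]\nabla f(\theta,x_\mu),\qquad\epsilon:=\frac{\eta}{B}.
\label{eq:sgd}
\end{equation}
Throughout, $L$ is smooth and positive and has a local minimum at the origin, with $L^*=L(0)$.
Directions of zero curvature are discarded, as in Ref.~\citep{Mori2022}.
The Hessian at the minimum is then $H^*=\mathrm{diag}(h_1,\dots,h_n)$ with $h_{\max}=h_1\geq\dots\geq h_n>0$.

\subsection{The diffusion model and the power law}

The diffusion introduced in Ref.~\citep{Mori2022} is the It\^o equation
\begin{equation}
d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt{2\epsilon L(\theta_t)H^*}\,dW_t.
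\label{eq:sde}
\end{equation}
Consider a saddle in direction $e$ with loss $L^s$ and negative curvature $h_e^s$.
The escape rate stated there for $\epsilon\to0$ is
\begin{equation}
\kappa\sim\frac{\sqrt{h_e|h_e^s|}}{2\pi}\left(\frac{L^s}{L^*}\right)^{-\left(\frac{B}{\eta h_e}+1-\frac n2\right)}.
\label{eq:mori}
\end{equation}
Its derivation assumes that the Hessian eigenvectors are constant in the valley, so that $L$ is a sum of functions of one coordinate each.
It also makes two assumptions on the dynamics: quasi-stationarity, and an escape path that follows a Hessian eigenvector.
We keep the assumption on the landscape and make none on the dynamics.

\section{Self-heating}
\label{sec:heating}

This section describes the mechanism informally and computes the function that enters our bounds.

\subsection{Coupling through the noise}

Let $\theta=(z_1,\dots,z_n)$ and $L=L^*+\sum_iL_i(z_i)$.
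The derivation of Eq.~\eqref{eq:mori} treats $\log L$ as separable too, which reduces the problem to one dimension.
However,
\begin{equation}
\partial_i\partial_j\log L=-L_i'L_j'/L^2\qquad(i\neq j).
\end{equation}
This coupling vanishes on the coordinate axes, but not elsewhere.
Its effect is visible in the Freidlin--Wentzell action~\citep{Freidlin1998} of a path $\varphi$,
\begin{equation}
\cI(\varphi)=\int\sum_{i=1}^n\frac{[\dot\varphi_i+L_i'(\varphi_i)]^2}{4h_iL(\varphi)}\,dt.
\label{eq:action}
\end{equation}
Climbing along direction $i$ with $\dot\varphi_i=L_i'$ contributes $dL_i/(h_iL)$.
Hence loss is gained most cheaply along the sharpest direction, and loss already gained lowers the cost of every later climb.

\subsection{The cost of heating before climbing}

Put $\nu=h_e/h_1$ and $c=L^s/L^*$.
Raising the loss to $ML^*$ along direction $1$ costs $h_1^{-1}\log M$.
Crossing the barrier afterwards costs $h_e^{-1}\log[1+(c-1)/M]$, if we ignore the cost of holding $z_1$ in place.
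This suggests the definition
\begin{equation}
\Phi_\nu(E,S)=\min_{M\geq S}\left[\nu\log M+\log\left(1+\frac EM\right)\right],\qquad E\geq0,\quad S\geq1,\quad0<\nu\leq1.
\label{eq:Phi}
\end{equation}
The best two-stage cost is $\Phi_\nu(c-1,1)/h_e$, and it has the closed form
\begin{equation}
\Phi_\nu(c-1,1)=\log c-D_+(\nu\,\|\,1-1/c).
\label{eq:KL}
\end{equation}
Here $D_+(\nu\|q)=\nu\log\frac\nu q+(1-\nu)\log\frac{1-\nu}{1-q}>0$ if $\nu<q$, and $D_+(\nu\|q)=0$ otherwise.

\textbf{Derivation of Eq.~\eqref{eq:KL}}:
The $M$-derivative of the bracket in Eq.~\eqref{eq:Phi} is $M^{-1}[\nu-E/(M+E)]$, so the minimizer is
\begin{equation}
M=\max\{S,(1-\nu)E/\nu\}.
\label{eq:M}
\end{equation}
Take $E=c-1$ and $S=1$.
If $\nu\geq1-1/c$, then $M=1$ and the minimum is $\log c$.
Otherwise both sides of Eq.~\eqref{eq:KL} equal $\nu\log(c-1)-\nu\log\nu-(1-\nu)\log(1-\nu)$.

\section{Escape from local minima}
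\label{sec:main}

\begin{definition}[escape rate and exponents]
Let $\cA$ be the basin of attraction of the origin under gradient flow.
Let $\tesc$ be the first time at which the solution of Eq.~\eqref{eq:sde}, started at the origin, leaves $\cA$.
We set\footnote{Reference~\citep{Mori2022} defines the rate as the flux out of a quasi-stationary state, and compares it with mean first-passage times. The discrepancy found below is not due to our starting point: the upper bounds on $\Vup$ hold for all initial laws with bounded second moments (Lemma~\ref{lem:upper}).}
\[
\kappa=\frac1{\E\tesc},\qquad\Vlo=\liminf_{\epsilon\to0}\epsilon\log\E\tesc,\qquad\Vup=\limsup_{\epsilon\to0}\epsilon\log\E\tesc.
\]
\end{definition}

\subsection{Weak noise}

\begin{assumption}[separable valley]
\label{ass:sep}
The basin is a product $\cA=I_1\times\dots\times I_n$ of open intervals, on which $L=L^*+\sum_iL_i(z_i)$.
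We have $L_i(0)=0$, $L_i''(0)=h_i$, and $zL_i'(z)>0$ for $z\in I_i\setminus\{0\}$.
Each direction is of one of two kinds.
A \emph{confining direction} has $I_i=\R$ and $L_i(z)=h_iz^2/2$.
An \emph{escape direction} has a bounded interval $I_i$, whose endpoints are nondegenerate maxima of $L_i$.
There is at least one escape direction.
\end{assumption}

For an escape direction $e$, let $\Delta_e$ be the smaller endpoint value of $L_e$, let $h_e^s<0$ be the curvature there, and put $c_e=1+\Delta_e/L^*$.
The \emph{local data} of the valley are $L^*$, all $h_i$, the set of escape directions, and all $\Delta_e$ and $h_e^s$.
They determine the right-hand side of Eq.~\eqref{eq:mori}.

\begin{theorem}
\label{thm:range}
Under Assumption~\ref{ass:sep}, define
\begin{equation}
V_-=\min_e\frac{\log c_e-D_+(h_e/h_1\,\|\,1-1/c_e)}{h_e},\qquad V_+=\min_e\frac{\log c_e}{h_e},
\end{equation}
where $e$ runs over the escape directions.
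\begin{enumerate}
\item[(a)] The diffusion~\eqref{eq:sde} satisfies $V_-\leq\Vlo\leq\Vup\leq V_+$.
\item[(b)] For any local data and any $\gamma>0$, there is a separable valley with these data for which $\Vup\leq V_-+\gamma$, and another for which $\Vlo\geq V_+-\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:range}.
\end{proof}

Equation~\eqref{eq:mori} predicts the exponent $V_+$.
It is therefore right, to exponential order, for all valleys with given local data exactly when $V_-=V_+$.

\begin{corollary}
\label{cor:criterion}
Fix local data with a single escape direction $e$, and let $L^s=L^*+\Delta_e$.
The relation $\epsilon\log\E\tesc\to h_e^{-1}\log(L^s/L^*)$ holds for every separable valley with these data if and only if
\begin{equation}
\frac{L^*}{L^s}+\frac{h_e}{h_{\max}}\geq1.
\label{eq:criterion}
\end{equation}
If Eq.~\eqref{eq:criterion} fails, the escape exponent is not a function of the local data.
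\end{corollary}

The log barrier is thus reliable for escape along the sharpest direction, and for sufficiently shallow minima.
For $L^s\geq2L^*$, the criterion already fails whenever $h_e<h_{\max}/2$.

The valleys that we use to approach $V_-$ have narrow, steep barriers.
The next bound shows that self-heating also affects barriers of any fixed shape.

\begin{proposition}
\label{prop:width}
Under Assumption~\ref{ass:sep}, let direction $1$ be confining and let $e$ be an escape direction.
Let $w$ be the distance from $0$ to the nearer endpoint of $I_e$, and let $G=\sup_{I_e}|L_e'|$.
Then
\begin{equation}
\frac{\min_{e'}\log c_{e'}}{h_1}\leq\Vlo\leq\Vup\leq\frac1{h_1}\left[1+\log\left(1+\frac{(h_1w+G)^2}{2h_eL^*}\right)\right].
\label{eq:widthbound}
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:range}.
\end{proof}

Fix the functions $L_i$ and let $L^*\to0$.
Both sides of Eq.~\eqref{eq:widthbound} are then $h_1^{-1}\log(L^s/L^*)+O(1)$.
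For deep minima, the leading power of $L^s/L^*$ is therefore $B/(\eta h_{\max})$, even though there is no saddle along the sharpest direction.

\subsection{Fixed learning rate}

We now keep $\eta$ and $B$ fixed and let the escape directions become flat.
The flat part of the loss need not be separable.

\begin{assumption}[two-scale valley]
\label{ass:two}
For $\theta=(z,u)\in\R^k\times\R^m$, with $k,m\geq1$,
\begin{equation}
L(z,u)=\frac h2|z|^2+\delta\,\Lambda(u).
\label{eq:two}
\end{equation}
The function $\Lambda$ is smooth, positive and independent of $\delta$, and it has a nondegenerate local minimum at $0$.
The basin $\Omega\subset\R^m$ of this minimum is bounded and satisfies the exterior cone condition.
\end{assumption}

The cone condition holds, for example, if $m=1$ or if $\partial\Omega$ is Lipschitz.
In this family $L^*=\delta\Lambda(0)$, and the ratio $L^s/L^*$ does not depend on $\delta$.

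\begin{theorem}
\label{thm:width}
Under Assumption~\ref{ass:two}, fix $\eta$ and $B$ with $\eta kh<2B$, and put
\[
\alpha=\frac B{\eta h}+1-\frac k2>1.
\]
Let $T_\Omega$ be the exit time from $\Omega$ of a Brownian motion that starts at $0$ and has covariance $\delta\nabla^2\Lambda(0)$ per unit time.
As $\delta\to0$, the diffusion~\eqref{eq:sde} satisfies
\begin{equation}
\kappa\sim\frac{2\eta h^2}{B}\,\frac{\Gamma(\alpha+k/2)}{\Gamma(k/2)\,\Gamma(\alpha)^2}\;\E\left[\left(\frac{L^*}{h^2T_\Omega}\right)^{\alpha}\right],
\label{eq:rate}
\end{equation}
in the sense that the ratio tends to one.
The right-hand side is a positive constant times $\delta^{2\alpha}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:width}.
\end{proof}

For one flat direction, with curvature $h_e=\delta\Lambda''(0)$ and $\Omega=(-w,w)$, Brownian scaling gives
\begin{equation}
\kappa\sim C_{\alpha,k}\,\frac{\eta h^2}B\left(\frac{h^2w^2}{h_eL^*}\right)^{-\left(\frac B{\eta h}+1-\frac k2\right)}.
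\label{eq:rate1d}
\end{equation}
The exponent has the form found in Ref.~\citep{Mori2022}, including the dimension term, and here it is exact at a finite learning rate.
However, the curvature and the dimension in it belong to the sharp directions, along which no escape takes place.
The base is also different: it contains the width $w$, and $L^s$ is absent.

If Eq.~\eqref{eq:mori} were used in this regime, it would give a lifetime exponential in $1/\delta$.
The true lifetime is polynomial.
The gap does not come from the order of the limits.
If $\epsilon\to0$ is taken first and $m=1$, Eq.~\eqref{eq:widthbound} gives $\Vup\leq(2/h)\log(1/\delta)+O(1)$, whereas $V_+$ is of order $1/\delta$.

\section{A regression example}
\label{sec:example}

We now exhibit self-heating for an actual mean-square loss.
Let $x\in\R^k$ and $x',x'',\xi\in\R$ have independent standard Gaussian entries.
For $\theta=(z,u)\in\R^k\times\R$ and a constant $\Lambda_0>0$, set
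\begin{equation}
f=\sqrt h\,z\cdot x+\sqrt\delta\,(x'\cos u+x''\sin u),\qquad y=\sqrt\delta\,\bigl(x'+\sqrt{2\Lambda_0}\,\xi\bigr).
\label{eq:model}
\end{equation}
The loss is Eq.~\eqref{eq:two} with $\Lambda(u)=\Lambda_0+1-\cos u$.
Hence $h_e=\delta$, $\Omega=(-\pi,\pi)$ and $L^s/L^*=1+2/\Lambda_0$.
Moreover, $\E[\nabla f\nabla f^{\mathrm T}]=H^*$ at every $\theta$.
The constancy of this matrix, which is an approximation in Ref.~\citep{Mori2022}, is exact here.

\subsection{Failure of the log-barrier exponent}

Take $h=4h_e$ and $L^s/L^*=10$, so that $L^*=2h_e/9$, $w=\pi$ and $G=h_e$.
Proposition~\ref{prop:width} gives
\[
h\Vup\leq1+\log\left[1+\tfrac94(4\pi+1)^2\right]<7.1,\qquad\text{while}\qquad hV_+=4\log10>9.2.
\]
For small $\eta/B$, the diffusion therefore escapes faster than Eq.~\eqref{eq:mori} predicts, by a factor of at least $e^{2B/(\eta h)}$.

\subsection{Discrete-time SGD}

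The mini-batch noise of the model~\eqref{eq:model} is not Gaussian, and its covariance is $(2LH^*+\nabla L\nabla L^{\mathrm T})/B$.
Equation~\eqref{eq:sde} neglects both facts.
The polynomial lifetime nevertheless persists.
For a unit vector $v\in\R^k$, define
\[
m_q=\E\Bigl|\Bigl(I-\epsilon h\sum_{\mu=1}^Bx_\mu x_\mu^{\mathrm T}\Bigr)v\Bigr|^q.
\]
This quantity does not depend on $v$.
It is strictly convex in $q$, equals $1$ at $q=0$, and tends to infinity with $q$.
We have $m_2=1-2\eta h+\eta^2h^2(B+k+1)/B$.
If $m_2<1$, there is thus a unique $p>2$ with $m_p=1$, which is the tail index of Refs.~\citep{Kesten1973,Gurbuzbalaban2021}.

\begin{theorem}
\label{thm:sgd}
Fix $k$, $h$, $\Lambda_0$, $B$ and $\eta$ with $\eta h<2B/(B+k+1)$.
Run SGD~\eqref{eq:sgd} on the model~\eqref{eq:model} from the origin, with fresh samples at each step.
The expected number of steps until $|u|\geq\pi$ is $\Theta(\delta^{-p})$ as $\delta\to0$.
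\end{theorem}
\begin{proof}
See Appendix~\ref{app:sgd}.
\end{proof}

\section{Conclusion}

Loss-proportional noise couples directions that the loss itself leaves uncoupled.
On separable valleys, this lowers the weak-noise escape exponent from $V_+$ to a value that can be arbitrarily close to $V_-$, and no further.
With one escape direction, Eq.~\eqref{eq:criterion} says exactly when the log barrier is guaranteed to survive.
In two-scale valleys the effect dominates, and the barrier height drops out of the rate~\eqref{eq:rate}.
In these models, flatness along the escape route gives only polynomial protection as long as sharp confining directions are present.

Two questions remain open.
Theorem~\ref{thm:range} does not address the prefactor in Eq.~\eqref{eq:mori}, and Theorem~\ref{thm:width} does not cover sharp directions with unequal curvatures.

\begin{thebibliography}{99}
\small
\bibitem{Keskar2017} N.~S. Keskar, D.~Mudigere, J.~Nocedal, M.~Smelyanskiy, and P.~T.~P. Tang, On large-batch training for deep learning: Generalization gap and sharp minima, ICLR (2017).
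\bibitem{Jastrzebski2017} S.~Jastrz\c{e}bski et al., Three factors influencing minima in SGD, arXiv:1711.04623.
\bibitem{Zhu2019} Z.~Zhu, J.~Wu, B.~Yu, L.~Wu, and J.~Ma, The anisotropic noise in stochastic gradient descent, ICML (2019).
\bibitem{Xie2021} Z.~Xie, I.~Sato, and M.~Sugiyama, A diffusion theory for deep learning dynamics, ICLR (2021).
\bibitem{Kramers1940} H.~A. Kramers, Brownian motion in a field of force and the diffusion model of chemical reactions, Physica \textbf{7}, 284 (1940).
\bibitem{Mori2022} T.~Mori, L.~Ziyin, K.~Liu, and M.~Ueda, Power-law escape rate of SGD, ICML (2022), arXiv:2105.09557.
\bibitem{Ibayashi2021} H.~Ibayashi and M.~Imaizumi, Exponential escape efficiency of SGD from sharp minima in non-stationary regime, arXiv:2111.04004.
\bibitem{Wojtowytsch2021} S.~Wojtowytsch, Stochastic gradient descent with noise of machine learning type. Part II, arXiv:2106.02588.
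\bibitem{Meng2020} Q.~Meng, S.~Gong, W.~Chen, Z.-M. Ma, and T.-Y. Liu, Dynamic of stochastic gradient descent with state-dependent noise, arXiv:2006.13719.
\bibitem{Azizian2024} W.~Azizian, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos, What is the long-run distribution of stochastic gradient descent? A large deviations analysis, arXiv:2406.09241.
\bibitem{Azizian2025} W.~Azizian, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos, The global convergence time of stochastic gradient descent in non-convex landscapes, arXiv:2503.16398.
\bibitem{Maier1993} R.~S. Maier and D.~L. Stein, Effect of focusing and caustics on exit phenomena in systems lacking detailed balance, Phys. Rev. Lett. \textbf{71}, 1783 (1993).
\bibitem{Kesten1973} H.~Kesten, Random difference equations and renewal theory for products of random matrices, Acta Math. \textbf{131}, 207 (1973).
\bibitem{Gurbuzbalaban2021} M.~G\"urb\"uzbalaban, U.~\c{S}im\c{s}ekli, and L.~Zhu, The heavy-tail phenomenon in SGD, ICML (2021).
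\bibitem{Hodgkinson2020} L.~Hodgkinson and M.~W. Mahoney, Multiplicative noise and heavy tails in stochastic optimization, arXiv:2006.06293.
\bibitem{Jiao2024} Z.~Jiao and M.~Keller-Ressel, Emergence of heavy tails in homogenized stochastic gradient descent, arXiv:2402.01382.
\bibitem{Paquette2022} C.~Paquette, E.~Paquette, B.~Adlam, and J.~Pennington, Homogenization of SGD in high-dimensions, arXiv:2205.07069.
\bibitem{Rhee2025} C.-H. Rhee, J.~Ryu, and I.~Seo, Exit time analysis for Kesten's stochastic recurrence equations, arXiv:2503.05219.
\bibitem{Chen2020} B.~Chen, C.-H. Rhee, and B.~Zwart, Sample-path large deviations for a class of heavy-tailed Markov additive processes, arXiv:2010.10751.
\bibitem{Imkeller2006} P.~Imkeller and I.~Pavlyukevich, First exit times of SDEs driven by stable L\'evy processes, Stochastic Process. Appl. \textbf{116}, 611 (2006).
\bibitem{Simsekli2019} U.~\c{S}im\c{s}ekli, L.~Sagun, and M.~G\"urb\"uzbalaban, A tail-index analysis of stochastic gradient noise in deep neural networks, ICML (2019).
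\bibitem{Wang2023} X.~Wang and C.-H. Rhee, Large deviations and metastability analysis for heavy-tailed dynamical systems, arXiv:2307.03479.
\bibitem{Freidlin1998} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems} (Springer, 1998).
\bibitem{Dembo1998} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. (Springer, 1998).
\bibitem{Dufresne1990} D.~Dufresne, The distribution of a perpetuity, with applications to risk theory and pension funding, Scand. Actuar. J. \textbf{1990}, 39 (1990).
\bibitem{Evans1985} L.~C. Evans and H.~Ishii, A PDE approach to some asymptotic problems concerning random differential equations with small noise intensities, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{2}, 1 (1985).
\end{thebibliography}

\appendix

\section{List of cited results}
\label{app:list}

Besides basic stochastic calculus, the proofs use two known results.
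\begin{itemize}
\item \emph{Freidlin--Wentzell lower bound}~\citep[Sec.~5.6]{Dembo1998}.
Consider a nondegenerate small-noise diffusion with bounded Lipschitz coefficients and action $\cI$.
For a compact set $K$ and an open set $O$ of continuous paths on $[0,T]$,
\[
\liminf_{\epsilon\to0}\epsilon\log\inf_{\theta\in K}\PP_\theta(O)\geq-\sup_{\theta\in K}\inf\{\cI(\varphi):\varphi\in O,\ \varphi(0)=\theta\}.
\]
\item \emph{Dufresne's identity}~\citep{Dufresne1990}.
Let $W$ be a standard Brownian motion and $\alpha>0$.
Then $\int_0^\infty e^{2(W_s-\alpha s)}ds$ has the law of $1/(2g_\alpha)$, where $g_\alpha$ has density $t^{\alpha-1}e^{-t}/\Gamma(\alpha)$ on $(0,\infty)$.
\end{itemize}
In the appendices, $C$ and $c$ without subscripts are positive constants that may change from line to line.
They do not depend on the parameter that tends to zero.

\section{Proofs of Theorem~\ref{thm:range} and Proposition~\ref{prop:width}}
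\label{app:range}

\subsection{Two lemmas}

The generator of Eq.~\eqref{eq:sde} and the associated Hamiltonian are
\[
\cG=-\nabla L\cdot\nabla+\epsilon L\sum_ih_i\partial_i^2,\qquad\cH[F]=-\nabla L\cdot\nabla F+L\sum_ih_i(\partial_iF)^2.
\]
The map $F\mapsto\cH[F]$ is convex.
If $\partial_iF=a_iL_i'$ for all $i$, then
\begin{equation}
\cH[F]=\sum_ia_i(L_i')^2\,(h_iLa_i-1).
\label{eq:H}
\end{equation}
Choose levels $\Delta_i'>0$, with $\Delta_e'<\Delta_e$ for each escape direction.
Then $K=\{\theta\in\cA:L_i(z_i)\leq\Delta_i'\text{ for all }i\}$ is a compact box in which the origin is the only critical point.
At each point of $\partial K$, we have $L_i=\Delta_i'$ for some $i$.
The first lemma is a form of the classical subsolution method (cf.\ Ref.~\citep{Evans1985}).

\begin{lemma}
\label{lem:lower}
Let $F_1,\dots,F_J\in C^1(K)$ satisfy $F_j(0)=0$ and $\cH[F_j]\leq0$ on $K$.
If $\max_jF_j\geq v>0$ on $\partial K$, then $\Vlo\geq v$.
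\end{lemma}
\begin{proof}
The function $F_0=(2h_1)^{-1}\log(L/L^*)\geq0$ satisfies $\cH[F_0]\leq-|\nabla L|^2/(4h_1L)$.
Fix $\lambda\in(0,1)$ and $0<\gamma<\lambda v/2$.
By convexity, $\tilde F_j=\lambda F_j+(1-\lambda)F_0$ satisfies $\cH[\tilde F_j]<0$ on $K\setminus\{0\}$.
Take an open ball $U$ around $0$ on which all $\tilde F_j\leq\gamma$.
Take smooth $\hat F_j$ so close to $\tilde F_j$ in $C^1(K)$ that $|\hat F_j-\tilde F_j|\leq\gamma$ on $K$ and $\cH[\hat F_j]<0$ on the compact set $K\setminus U$.

Let $\Psi=\sum_je^{\hat F_j/\epsilon}$.
Since
\[
\cG e^{F/\epsilon}=e^{F/\epsilon}\Bigl(\epsilon^{-1}\cH[F]+L\sum_ih_i\partial_i^2F\Bigr),
\]
for small $\epsilon$ we have $\cG\Psi\leq0$ on $K\setminus U$ and $\cG\Psi\leq C\epsilon^{-1}e^{2\gamma/\epsilon}$ on $U$.
Dynkin's formula at the exit time from $K$, which precedes $\tesc$, gives
\[
e^{(\lambda v-\gamma)/\epsilon}-Je^{\gamma/\epsilon}\leq C\epsilon^{-1}e^{2\gamma/\epsilon}\,\E\tesc.
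\]
Thus $\Vlo\geq\lambda v-3\gamma$.
Let $\gamma\to0$ and $\lambda\to1$.
\end{proof}

\begin{lemma}
\label{lem:upper}
If $\varphi$ is a Lipschitz path of finite duration in $\overline\cA$ from $0$ to $\partial\cA$, then $\Vup\leq\cI(\varphi)$.
The same bound holds for initial laws on $\cA$ whose second moments are bounded uniformly in $\epsilon$.
\end{lemma}
\begin{proof}
Let $N=\sum z_i^2$, summed over the confining directions.
On $\cA$ we have $L\leq C(1+N)$, and so $\cG N\leq-cN+C\epsilon$ for small $\epsilon$.
Hence the process started at $\theta$ reaches the compact set $K_0=\overline\cA\cap\{N\leq1\}$, or escapes, within mean time $CN(\theta)$.

A unit-speed segment of length $\zeta$ in a bounded region has action $O(\zeta)$.
Given $\gamma>0$ and a starting point in $K_0$, build a path as follows.
Take a short segment into a fixed compact subset of $\cA$, and follow the gradient flow to a small ball around $0$.
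Then take a short segment to $0$, follow $\varphi$, and take a short segment out of $\overline\cA$.
These paths have action at most $\cI(\varphi)+\gamma$, have duration at most some $T$, and lie in a fixed open ball.

Modify the coefficients outside that ball, and apply the Freidlin--Wentzell bound to the open set of paths that leave $\overline\cA$ before leaving the ball.
For small $\epsilon$ this gives $\PP_\theta(\tesc\leq T)\geq e^{-(\cI(\varphi)+2\gamma)/\epsilon}$ for all $\theta\in K_0$.
Let one trial consist of running for time $T$ from $K_0$ and then waiting for a return to $K_0$, stopping at escape.
By the bound on $\cG N$, a trial has mean duration at most $C$.
The mean number of trials is at most $e^{(\cI(\varphi)+2\gamma)/\epsilon}$, and $\gamma$ is arbitrary.
\end{proof}

\subsection{Proof of part (a)}

Move along the axis $e$ toward the lower saddle with $\dot\varphi_e=L_e'(\varphi_e)$, using short unit-speed segments next to the two critical points.
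By Eq.~\eqref{eq:action}, the action is arbitrarily close to $\int dL_e/(h_eL)=h_e^{-1}\log c_e$.
Lemma~\ref{lem:upper} gives $\Vup\leq V_+$.

For the lower bound, let $M$ be the minimizer~\eqref{eq:M}.
Differentiating Eq.~\eqref{eq:Phi} in the two regimes $M=S$ and $M>S$ gives
\[
\partial_E\Phi_\nu=\frac1{M+E}\leq\frac1{S+E},\qquad
\partial_S\Phi_\nu=\frac1S\max\left\{\nu-\frac E{S+E},0\right\}\leq\frac\nu{S+E}.
\]
The last inequality uses $\nu-q\leq\nu(1-q)$ with $q=E/(S+E)$.
Both derivatives are nonnegative and continuous, so $\Phi_\nu$ is $C^1$ and nondecreasing in each argument.
For an escape direction $e$, set $\nu=h_e/h_1$ and
\[
F_e=\frac1{h_e}\Phi_\nu\Bigl(\frac{L_e}{L^*},\,1+\sum_{i\neq e}\frac{L_i}{L^*}\Bigr).
\]
Then $F_e(0)=0$ and $\partial_iF_e=a_iL_i'$.
The bounds above give $0\leq a_e\leq1/(h_eL)$, and $0\leq a_i\leq1/(h_1L)\leq1/(h_iL)$ for $i\neq e$.
By Eq.~\eqref{eq:H}, $\cH[F_e]\leq0$.
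On the faces $L_e=\Delta_e'$ of $K$, we have $F_e\geq\Phi_\nu(\Delta_e'/L^*,1)/h_e$.

The function $F_*=h_1^{-1}\log(L/L^*)$ also satisfies $\cH[F_*]\leq0$.
It exceeds $V_+$ on the faces of the confining directions, once their levels $\Delta_i'$ are large enough.
Apply Lemma~\ref{lem:lower} to $F_*$ and the $F_e$, let $\Delta_e'\to\Delta_e$, and use Eq.~\eqref{eq:KL}.
The result is $\Vlo\geq V_-$. \qed

\subsection{Proof of part (b)}

\textbf{Valleys approaching $V_+$.}
Choose the levels so that $h_e^{-1}\log(1+\Delta_e'/L^*)\geq V_+-\gamma$ for the escape directions, and so that $F_*\geq V_+$ on the faces of the confining ones.
Whatever the functions $L_i$ are, we have $L\leq\bar L:=L^*+\sum_i\Delta_i'$ on $K$.
Put $\mu=1/(2h_1\bar L)$.

For an escape direction $e$, let $Y_e$ be the set of escape directions $j\geq e$, and let $X_e$ be the set of all other directions.
We choose the functions $L_e$ in increasing order of $e$.
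Once $L_i$ is fixed, there is $b_i>0$ with $(L_i')^2\geq b_iL_i$ on $K$, because $0$ is a nondegenerate minimum and the only critical point there.
At the turn of $e$, all $L_i$ with $i\in X_e$ are already fixed.
Choose an even function $L_e$ with the prescribed $h_e$, $\Delta_e$, $h_e^s$ and with
\begin{equation}
\sup_{I_e}(L_e')^2\leq\frac{\mu h_n(L^*)^2}{2n}\min_{i\in X_e}b_i.
\label{eq:slope}
\end{equation}
There is no constraint if $X_e$ is empty.
Such a function exists: let $L_e'$ rise from zero with slope $h_e$, stay on a low plateau, and return to zero with slope $h_e^s$, and adjust the length of the plateau so that its integral is $\Delta_e$.
Since $X_e\subset X_j$ for $j\in Y_e$, the right-hand side of Eq.~\eqref{eq:slope} bounds $(L_j')^2$ for all $j\in Y_e$.

Now put $A=L^*+\sum_{j\in Y_e}L_j$ and $F_e=h_e^{-1}\log(A/L^*)+\mu\sum_{i\in X_e}L_i$.
We have $h_j\leq h_e$ for $j\in Y_e$, and $L-A=\sum_{i\in X_e}L_i$.
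Equation~\eqref{eq:H} therefore gives, on $K$,
\[
\cH[F_e]\leq\frac{\sum_{j\in Y_e}(L_j')^2}{h_eA^2}\sum_{i\in X_e}L_i-\frac\mu2\sum_{i\in X_e}b_iL_i\leq0.
\]
On the faces $L_e=\Delta_e'$, we have $F_e\geq V_+-\gamma$.
We may assume $\gamma<V_+$, and Lemma~\ref{lem:lower} then yields $\Vlo\geq V_+-\gamma$.

\textbf{Valleys approaching $V_-$.}
Let $e$ attain the minimum in $V_-$, and let $M$ be the minimizer~\eqref{eq:M} for $E=c_e-1$ and $S=1$.
Then
\begin{equation}
V_-=\frac{\log M}{h_1}+\frac1{h_e}\log\left(1+\frac{\Delta_e}{ML^*}\right).
\label{eq:twostage}
\end{equation}
If $M=1$, then $V_-=V_+$ and part (a) suffices.
Suppose that $M>1$, which forces $e\neq1$.
Fix any admissible functions $L_i$ for $i\neq e$.
There is a point $\bar z\in I_1$ with $L^*+L_1(\bar z)=ML^*$.
This is clear if direction $1$ is confining.
Otherwise it follows from $h_1^{-1}\log M<V_-\leq h_1^{-1}\log c_1$.

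For large $\omega$, define $L_e(z)=P_\omega(\sin^2\omega z)$ on $I_e=(-\frac\pi{2\omega},\frac\pi{2\omega})$, where
\[
P_\omega(v)=\Delta_e(3v^2-2v^3)+\frac{v(1-v)}{2\omega^2}\bigl[h_e(1-v)-|h_e^s|v\bigr].
\]
The first term has a positive derivative on $(0,1)$, and the second has a positive derivative near both endpoints.
So $P_\omega'>0$ on $[0,1]$ for large $\omega$.
Also $P_\omega(1)=\Delta_e$, $2\omega^2P_\omega'(0)=h_e$ and $2\omega^2P_\omega'(1)=|h_e^s|$.
Hence $L_e$ has the prescribed data.

The functions $p_\omega(a)=P_\omega(\sin^2a)$ converge in $C^1$ to a function $p_\infty$ with $p_\infty'>0$ on $(0,\pi/2)$.
As in part (a), there is a Lipschitz path $a:[0,T]\to[0,\pi/2]$ from $0$ to $\pi/2$ with
\begin{equation}
\int_0^T\frac{[\dot a+p_\infty'(a)]^2}{4h_e[ML^*+p_\infty(a)]}\,ds\leq\frac1{h_e}\log\left(1+\frac{\Delta_e}{ML^*}\right)+\frac\gamma3.
\label{eq:cross}
\end{equation}
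Consider the following escape path.
First climb along axis $1$ to $\bar z$, at cost at most $h_1^{-1}\log M+\gamma/3$.
Then hold $z_1=\bar z$ and put $z_e(t)=a(\omega^2t)/\omega$ for $0\leq t\leq T/\omega^2$.
In the second stage, the term $i=1$ of Eq.~\eqref{eq:action} is $O(\omega^{-2})$.
The term $i=e$ is the integral in Eq.~\eqref{eq:cross} with $p_\omega$ in place of $p_\infty$, and all other terms vanish.
By Eq.~\eqref{eq:twostage}, the total action is at most $V_-+\gamma$ for large $\omega$.
Lemma~\ref{lem:upper} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:width}}

Since $\nu\leq1$, the bracket in Eq.~\eqref{eq:Phi} is at least $\nu\log(M+E)$.
Hence $V_-\geq h_1^{-1}\min_{e'}\log c_{e'}$, which gives the lower bound.

For the upper bound, put $M=1+(h_1w+G)^2/(2h_eL^*)$.
Climb along axis $1$ until the loss is $ML^*$, at a cost arbitrarily close to $h_1^{-1}\log M$.
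Then hold $z_1$ fixed for time $1/h_1$, and move $z_e$ to the nearer endpoint at speed $h_1w$.
In this stage the integrand of Eq.~\eqref{eq:action} is at most
\[
\frac{h_1z_1^2}{4L}+\frac{(h_1w+G)^2}{4h_eML^*}\leq\frac12+\frac12.
\]
The stage thus costs at most $1/h_1$, and Lemma~\ref{lem:upper} applies. \qed

\section{Proof of Theorem~\ref{thm:width}}
\label{app:width}

We cut the trajectory into cycles.
Each cycle consists of a long wait for an excursion of the sharp coordinates, followed by that excursion.

\textbf{Step 1: rescaling.}
Put $\beta=1/(\epsilon h)$, so that $2\beta-k=2(\alpha-1)>0$.
In this appendix we use the variables
\[
s=\epsilon h^2t,\qquad x=\delta\sqrt{\frac h{2L^*}}\;z,\qquad y=\frac h{\sqrt{2\Lambda(0)}}\,[\nabla^2\Lambda(0)]^{-1/2}u,\qquad R=|x|^2.
\]
Let $\sigma(y)=\Lambda(u)/\Lambda(0)$, and let $\Omega'$ be the image of $\Omega$.
Equation~\eqref{eq:sde} becomes
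\begin{equation}
dx=-\beta x\,ds+\sqrt\ell\,dW,\qquad dy=\delta\,b(y)\,ds+\sqrt\ell\,dW',\qquad\ell=R+\delta^2\sigma(y),
\label{eq:scaled}
\end{equation}
where $W$ and $W'$ are independent standard Brownian motions.
Neither $b$, $\sigma$ nor $\Omega'$ depends on $\delta$.
The set $\Omega'$ is the basin of $0$ for the field $b$.
The linearization of $b$ at $0$ is $-\nabla^2\Lambda(0)/(\epsilon h^2)$, so $y\cdot b(y)\leq-c|y|^2$ near $0$.

On $\overline{\Omega'}$ we have $\sigma\geq1$.
Redefine $b$ and $\sigma$ outside this set so that they are bounded and Lipschitz and $\sigma\geq1$ everywhere.
This does not change the exit time $\tau=\epsilon h^2\tesc$ of $y$ from $\Omega'$.
On functions of $(R,y)$, the generator is
\[
\cG=\ell\left(k\partial_R+2R\partial_R^2+\tfrac12\Delta_y\right)-2\beta R\partial_R+\delta\,b\cdot\nabla_y.
\]

\textbf{Step 2: a test function and a uniform bound.}
Define $\psi$ by $\psi(0)=0$ and
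\[
\psi'(R)=\frac{(1+R)^\beta}{2R^{k/2}}\int_0^Rv^{k/2-1}(1+v)^{-\beta-1}dv.
\]
This function is smooth and increasing on $[0,\infty)$, and it solves $(1+R)(k\psi'+2R\psi'')=1+2\beta R\psi'$.
As $R\to\infty$,
\begin{equation}
\psi(R)\sim\frac Z{2\alpha}R^\alpha,\qquad Z=\frac{\Gamma(k/2)\Gamma(\alpha)}{\Gamma(\alpha+k/2)}.
\label{eq:psi}
\end{equation}
For $a\geq1$, let $\psi_a(R)=\psi(R/(a\delta^2))$.
The differential equation gives $k\psi_a'+2R\psi_a''>0$ and
\begin{equation}
\cG\psi_a=1+\delta^2(\sigma-a)(k\psi_a'+2R\psi_a'').
\label{eq:Gpsi}
\end{equation}
In particular $\cG\psi_1\geq1$.
From any state, the mean time to reach $\{R\geq R_1\}$ is therefore at most $\psi(R_1/\delta^2)$.

While $R\geq1$, the process $\log R$ has bounded drift and diffusion coefficients.
So there is $s_0\in(0,1]$ with the following property: for every $R_1\geq2$, a process started in $\{R\geq R_1\}$ keeps $R\geq R_1/2$ up to time $s_0$ with probability at least $3/4$.
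The martingale part of $y_1$ is a Brownian motion run with the clock $\int\ell\,ds$.
Fix $R_1$ so large that, with probability at least $3/4$, a Brownian motion exceeds $\operatorname{diam}\Omega'+\sup|b|$ in modulus before time $s_0R_1/2$.
Then escape from $\{R\geq R_1\}$ occurs within time $s_0$ with probability at least $1/2$.
Repeating this trial, we obtain
\begin{equation}
\E\tau\leq C\delta^{-2\alpha}\quad\text{uniformly in the initial state.}
\label{eq:apriori}
\end{equation}

\textbf{Step 3: cycles.}
Take small numbers $0<\rho<\zeta$, and let $\cS=\{R\leq\rho^4,\ |y|\leq\rho\}$.
A cycle starts in $\cS$.
Its \emph{waiting stage} ends at the first time $s_1$ at which $R=\rho^2$ or $|y|=\zeta$.
If $|y|=\zeta$, the cycle \emph{fails}.
Otherwise an \emph{excursion stage} of length $\delta^{-3/2}$ follows.
If $y$ leaves $\Omega'$ during this stage, the cycle ends at that moment with an \emph{escape}.
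If not, the cycle fails when its final state lies outside $\cS$, and a new cycle begins when it lies in $\cS$.

Below, $o(1)$ denotes a quantity that vanishes, uniformly over starting points in $\cS$, when we take $\limsup$ as $\delta\to0$, then as $\rho\to0$, and then as $\zeta\to0$.

\textbf{Step 4: the waiting stage.}
Fix an integer $j>2\alpha$.
Let $Q=|y|^2+\lambda R$, where $\lambda$ is defined by $m+2(j-1)-2\lambda(\alpha-1)=-2$.
For $|y|\leq\zeta$,
\[
\cG Q\leq-c\delta|y|^2+[m-2\lambda(\alpha-1)]R+C\delta^2,\qquad\frac{d\langle Q\rangle}{ds}=4\ell\,(|y|^2+\lambda^2R).
\]
We have $\ell(|y|^2+\lambda^2R)\leq RQ+\lambda^2R^2+C\delta^2Q$.
It\^o's formula then gives
\begin{align*}
\cG Q^j&\leq jQ^{j-1}\left(-c\delta|y|^2-2R+C\delta^2\right)+CQ^{j-2}R^2\\
&\leq jQ^{j-1}\left(-c\delta Q+C\delta^2\right)+jQ^{j-2}R\,(-Q+CR)\\
&\leq C\delta^{j+1}+CR^j.
\end{align*}
For the last step, note that the first term is positive only if $Q\leq C\delta$, and the second only if $Q\leq CR$.
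Since $\ell\geq R$, we also have $\cG R^j\geq2j(j-\alpha)R^j$.
Hence $\cG(Q^j-C'R^j)\leq C\delta^{j+1}$ for a suitable constant $C'$.
Dynkin's formula and Eq.~\eqref{eq:apriori} yield
\[
\zeta^{2j}\,\PP(|y_{s_1}|=\zeta)\leq C\rho^{2j}+C\delta^{j+1-2\alpha}.
\]
The waiting stage therefore fails with probability $\rho^{2\alpha}o(1)$.

Next let $a=\max_{|y|\leq\zeta}\sigma=1+o(1)$.
By Eq.~\eqref{eq:Gpsi}, we have $\cG\psi_a\leq1\leq\cG\psi_1$ during the waiting stage.
Thus
\[
\PP(R_{s_1}=\rho^2)\,\psi_a(\rho^2)-\psi_a(\rho^4)\leq\E s_1\leq\psi_1(\rho^2).
\]
The excursion stage is negligible in comparison, because $3/2<2\alpha$.
By Eq.~\eqref{eq:psi}, a cycle has mean duration
\begin{equation}
\bar s\,(1+o(1)),\qquad\bar s=\frac Z{2\alpha}\left(\frac\rho\delta\right)^{2\alpha}.
\label{eq:length}
\end{equation}

\textbf{Step 5: the excursion stage.}
Let $\delta\to0$ along a sequence, with $\rho$ and $\zeta$ fixed.
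Suppose that the initial states of the excursion stage converge to $(x_0,y_0)$, where $|x_0|=\rho$ and $|y_0|\leq\zeta$.
Let $(x^0,y^0)$ solve Eq.~\eqref{eq:scaled} with $\delta=0$ from this point.
Its coefficients are globally Lipschitz and differ from those of Eq.~\eqref{eq:scaled} by $O(\delta)$, uniformly in the state.
By Gronwall's inequality, $(x,y)\to(x^0,y^0)$ in probability, uniformly on bounded time intervals.

It\^o's formula gives $|x_s^0|=\rho\,e^{\tilde W_s-\alpha s}$ for a Brownian motion $\tilde W$ that is independent of $W'$.
Consequently $y_s^0=y_0+\hat W(A_s)$, where $A_s=\int_0^s|x^0_{s'}|^2ds'$ and $\hat W$ is a standard Brownian motion independent of $A$.
By Dufresne's identity, $A_\infty$ has the law of $\rho^2/(2g_\alpha)$.
Let $T(y_0)$ be the exit time of $y_0+\hat W$ from $\Omega'$.
By the cone condition, it is almost surely also the exit time from $\overline{\Omega'}$.
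Put
\[
\Pi(y_0)=\PP(T(y_0)<A_\infty),
\]
and note that $\PP(T(y_0)=A_\infty)=0$.

On the event $\{T(y_0)<A_\infty\}$, the path $y^0$ leaves $\overline{\Omega'}$ in finite time.
Hence
\begin{equation}
\liminf\PP(\text{escape})\geq\Pi(y_0).
\label{eq:esc}
\end{equation}
We claim that also
\begin{equation}
\liminf\PP(\text{no escape, and the stage ends in }\cS)\geq1-\Pi(y_0).
\label{eq:return}
\end{equation}

To prove this we use a deterministic fact.
For each compact $K\subset\Omega'$ there are $t_0,\gamma_0>0$ with the following property.
If a continuous path satisfies $Y(t)=Y(0)+\int_0^tb(Y)dt'+N(t)$ with $Y(0)\in K$ and $\sup|N|\leq\gamma_0$, then $Y$ stays in $\Omega'$, and $|Y(t)|\leq\rho$ for $t\geq t_0$.
Indeed, enlarge $K$ to contain the ball of radius $\rho$.
Choose $t_0$ such that the unperturbed flow maps $K$ into the ball of radius $\rho/2$ at all times $t\geq t_0$.
Gronwall's inequality proves the statement on $[0,2t_0]$ for small $\gamma_0$, and we restart the argument at each multiple of $t_0$.

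Since $\cG R\leq-2(\alpha-1)R+C\delta^2$, we have $\E R_s\leq\rho^2e^{-2(\alpha-1)s}+C\delta^2$.
In particular, $R\leq\rho^4$ at the end of the stage with probability tending to one.
Doob's inequality also gives
\begin{equation}
\E\sup_{s_2\leq s\leq\delta^{-3/2}}\Bigl|\int_{s_2}^s\sqrt\ell\,dW'\Bigr|^2\leq C\left(e^{-2(\alpha-1)s_2}+\delta^{1/2}\right).
\label{eq:doob}
\end{equation}
On $\{T(y_0)>A_\infty\}$, the whole path $y^0$ lies in a compact subset of $\Omega'$.
Given $\gamma>0$, choose a compact $K\subset\Omega'$ whose interior contains the whole path $y^0$ with probability at least $1-\Pi(y_0)-\gamma$.
Then choose $s_2$ so that, for small $\delta$, the integral in Eq.~\eqref{eq:doob} stays below $\gamma_0$ in modulus with probability at least $1-\gamma$.
Up to time $s_2$ we use the convergence $y\to y^0$.
After time $s_2$ we use the deterministic fact in the time variable $\delta(s-s_2)$, whose range tends to infinity.
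As $\gamma$ is arbitrary, Eq.~\eqref{eq:return} follows.

By Eqs.~\eqref{eq:esc} and~\eqref{eq:return}, the escape probability tends to $\Pi(y_0)$ and the failure probability tends to zero.
The set of initial states is compact.
So, uniformly over it, the failure probability vanishes as $\delta\to0$, and the escape probability is asymptotically between the infimum and the supremum of $\Pi$ over $|y_0|\leq\zeta$.

It remains to evaluate $\Pi$.
For $v>0$ we have $e^{-v}v^\alpha\leq\Gamma(\alpha+1)\PP(g_\alpha<v)\leq v^\alpha$.
For small $\zeta$, the time $T(y_0)$ is at least the exit time of $\hat W$ from a fixed ball, which has negative moments of all orders.
Taking $v=\rho^2/(2T(y_0))$, we find
\[
\Pi(y_0)=\frac{\rho^{2\alpha}}{\Gamma(\alpha+1)}\left(\E[(2T(y_0))^{-\alpha}]+O(\rho^2)\right)
\]
uniformly in $y_0$.
The exit times from $\Omega'$ and $\overline{\Omega'}$ agree, so $T(y_0)\to T(0)$ almost surely as $y_0\to0$.
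The expectation converges by dominated convergence.
Together with Step 4, this shows that a cycle satisfies
\begin{equation}
\PP(\text{escape})=\bar p\,(1+o(1)),\qquad\PP(\text{failure})=\bar p\,o(1),\qquad\bar p=\frac{\rho^{2\alpha}\,\E[(2T(0))^{-\alpha}]}{\Gamma(\alpha+1)}.
\label{eq:prob}
\end{equation}

\textbf{Step 6: summing over cycles.}
Equations~\eqref{eq:length} and~\eqref{eq:prob} are uniform over $\cS$.
By the strong Markov property, the mean number of cycles up to the first escape or failure is $(1+o(1))/\bar p$, and their mean total duration is $(1+o(1))\bar s/\bar p$.
The last of these cycles is a failure with probability $o(1)$.
By Eq.~\eqref{eq:apriori}, the time after a failure contributes $\delta^{-2\alpha}o(1)$ to $\E\tau$.
Since $\delta^{2\alpha}\bar s/\bar p$ does not depend on $\delta$, $\rho$ or $\zeta$, we conclude that
\[
\lim_{\delta\to0}\delta^{2\alpha}\,\E\tau=\frac{Z\,\Gamma(\alpha)}{2\,\E[(2T(0))^{-\alpha}]}.
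\]
By Brownian scaling, $2T(0)$ has the law of $h^2\delta T_\Omega/\Lambda(0)=\delta^2h^2T_\Omega/L^*$.
Inserting this into $\kappa=\epsilon h^2/\E\tau$ gives Eq.~\eqref{eq:rate}. \qed

\section{Proof of Theorem~\ref{thm:sgd}}
\label{app:sgd}

Put $v=\sqrt{h\delta}\,z$ and $r=|v|$.
For each sample, define
\[
a_\mu=(\cos u-1)x_\mu'+(\sin u)x_\mu''-\sqrt{2\Lambda_0}\,\xi_\mu,\qquad\chi_\mu=-(\sin u)x_\mu'+(\cos u)x_\mu''.
\]
This centered Gaussian pair is independent of $x_\mu$.
It satisfies $\E a_\mu^2=2\Lambda(u)$, $\E\chi_\mu^2=1$ and $\E a_\mu\chi_\mu=\sin u$.
One step of SGD maps $(v,u)$ to
\[
v^+=\Bigl(I-\epsilon h\sum_\mu x_\mu x_\mu^{\mathrm T}\Bigr)v-\delta\epsilon h\sum_\mu a_\mu x_\mu,\qquad
u^+=u-\epsilon\sum_\mu(v\cdot x_\mu+\delta a_\mu)\chi_\mu.
\]
Write $\cD F=\E F(v^+,u^+)-F(v,u)$ for the one-step drift, and $\|\cdot\|_q$ for the $L^q$ norm.

\textbf{Moments of the sharp coordinates.}
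Minkowski's inequality gives $\|v^+\|_q\leq m_q^{1/q}r+C\delta$ for $q\geq1$.
Given the $x_\mu$, the second term of $v^+$ is symmetric.
For $q\geq2$, any vectors satisfy $\frac12(|X+Y|^q+|X-Y|^q)\geq|X|^q+|Y|^q$.
Since $\Lambda\geq\Lambda_0$, it follows that $\E|v^+|^q\geq m_qr^q+c\delta^q$.
Using $m_{p-1}<1=m_p<m_{p+1}$, we obtain
\begin{equation}
\begin{aligned}
\cD r^{p-1}&\leq-cr^{p-1}+C\delta^{p-1},&\qquad c\delta^p\leq\cD r^p&\leq C\delta r^{p-1}+C\delta^p,\\
\cD r^{p+1}&\geq cr^{p+1},&\cD r^{p+2}&\leq Cr^{p+2}+C\delta^{p+2}.
\end{aligned}
\label{eq:moments}
\end{equation}
Fix $r_0\in(0,1)$ so small that
\begin{equation}
\cD(r^{p+1}-r^{p+2})\geq cr^{p+1}-C\delta^{p+2}\qquad\text{for }r\leq r_0.
\label{eq:r0}
\end{equation}

\textbf{Upper bound.}
The function $F=r^p+r^{p+1}-r^{p+2}$ is bounded above, and it is nonnegative for $r\leq r_0$.
By Eqs.~\eqref{eq:moments} and~\eqref{eq:r0}, $\cD F\geq c\delta^p$ for $r\leq r_0$ and small $\delta$.
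By optional stopping, the set $\{r>r_0\}$ is reached from any state within $C\delta^{-p}$ expected steps.

In that set, $u^+-u=-\epsilon r\,[\sum_\mu(v\cdot x_\mu/r)\chi_\mu+(\delta/r)\sum_\mu a_\mu\chi_\mu]$.
The first sum has a fixed law with unbounded support.
The second term tends to zero in probability, uniformly in the state.
So $|u^+-u|\geq2\pi$ with probability at least $c$, and this event forces an escape.
Repeating the trial gives the bound $C\delta^{-p}$.

\textbf{Lower bound.}
Let $|u|\leq1$, and fix an integer $j\geq p+1$.
Put $Q=u^2+\lambda r^2$ and $\bar r=r+\delta$, and let $X=Q^+-Q$ be the one-step increment of $Q$.
The update rule gives $\E(u^+-u)=-\eta\delta\sin u$.
It also gives $\|u^+-u\|_q+\|v^+\|_q\leq C\bar r$ for each fixed $q$, and $\cD r^2\leq-(1-m_2)r^2+C\delta^2$.
Hence
\[
\E X\leq-c\delta u^2+[C_0-\lambda(1-m_2)]r^2+C\delta^2,\qquad\|X\|_j\leq C_0|u|\bar r+C\bar r^2,
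\]
where $C_0$, unlike $C$, does not depend on $\lambda$.
Insert these bounds into
\[
(Q+X)^j\leq Q^j+jQ^{j-1}X+2^j\left(Q^{j-2}X^2+|X|^j\right),
\]
and use $u^2\leq Q$.
Since $m_2<1$, we can fix $\lambda$ so large that the total coefficient of $Q^{j-1}r^2$ is at most $-3$.
With $\bar r^2\leq2r^2+2\delta^2$, this gives
\[
\cD Q^j\leq Q^{j-1}(-c\delta Q+C\delta^2)+\left[-Q^{j-1}\bar r^2+C\bigl(Q^{j-2}\bar r^4+Q^{j/2}\bar r^j+\bar r^{2j}\bigr)\right].
\]
The first term is positive only if $Q\leq C\delta$.
Because $j>2$, the bracket is positive only if $Q\leq C\bar r^2$.
Therefore $\cD Q^j\leq C\delta^{j+1}+Cr^{2j}$.

Now let $F=r^p-r^{p+1}+r^{p+2}+C_1\delta r^{p-1}$, which is at least $\frac34r^p$.
For large $C_1$, Eqs.~\eqref{eq:moments} and~\eqref{eq:r0} give $\cD F\leq-cr^{p+1}+C\delta^p$ when $r\leq r_0$.
For large $C_2$, the function $\Psi=Q^j+C_2F$ thus satisfies $\cD\Psi\leq C\delta^p$ on the set $\{r\leq r_0,\ |u|\leq1\}$.
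It is nonnegative, vanishes at the origin, and is at least $c$ outside this set.
By optional stopping, leaving the set takes at least $c\delta^{-p}$ expected steps, and an escape cannot occur earlier. \qed

\end{document}
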